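\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{restriction}{Restriction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}

\begin{document}

\title{Analog Gain and Degree Requirements of Near-optimal Hardware-limited Task-based Quantizers}
\author{Claude}
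\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalar analog-to-digital converters (ADCs) can match an optimal vector quantizer if the analog mapping in front of them is unrestricted. We determine how much analog gain this takes. The setting has independent and identically distributed Gaussian measurement vectors, a task whose minimum mean squared error estimator is a nonconstant polynomial, a fixed positive rate, and ADCs of bounded resolution. The block length and the digital mapping are arbitrary. First, let each ADC have Gaussian input noise of unit variance. Over all analog mappings with $L$-Lipschitz outputs, the smallest gap to the indirect distortion-rate function is of order $L^{-2/3}$, up to logarithmic factors. When only the $r$-th mean of the gain is bounded by $L$, the order is $L^{-2r/(3r-2)}$. Next, let the ADCs be noiseless and the analog mapping be a polynomial of degree $d$. The smallest gap is then at least of order $d^{-2}$ and, up to logarithmic factors, at most of order $d^{-1}$. In particular, no fixed degree suffices. Both converses follow from an instability theorem: in every system with a small gap $\eps$, an input perturbation of relative power $2\eps$ changes a constant fraction of the ADC outputs on average. For linear tasks, we also prove an instability bound with explicit, dimension-free constants.
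\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} acquisition systems digitize a signal only in order to estimate some parameters from it. For a given number of bits, the best accuracy is described by the indirect distortion-rate function \cite{Dobrushin,WolfZiv}, and it is approached by vector quantizers that act on long blocks \cite{GrayNeuhoff}. Practical converters are scalar and, when power is scarce, have few levels. Hardware-limited task-based quantization \cite{Shlezinger} compensates for this by placing an analog mapping before the analog-to-digital converters (ADCs) and a digital mapping after them, both matched to the task.

Increasingly rich analog mappings have been proposed. Linear combiners for dithered uniform ADCs were designed in \cite{Shlezinger}, and quadratic mappings were introduced in \cite{Salamatian}. Bernardo, Zhu, Eldar, and Evans \cite{Bernardo} treated both architectures with Lloyd-Max quantizers. They closed by asking about further nonlinear tasks and about power-efficient analog mappings. Neural analog mappings were considered in \cite{DeepTask}. For white Gaussian inputs and sign quantizers, linear analog and digital mappings provably miss the distortion-rate function \cite{Shevchenko}. At the other extreme, Temprana Alonso, Shirani, Bernardo, and Eldar \cite[Theorem 1]{Alonso} showed that polynomial mappings with analog memory reach it when the degree is unrestricted. Their results for bounded degree concern a scalar measurement without memory.

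The cost of approaching the vector quantizer has remained unknown. An unrestricted analog mapping can compute the index of a vector quantizer and pass its bits to the ADCs, but such a mapping is discontinuous and so has infinite gain. Real circuits have finite gain, and the power drawn by a polynomial circuit grows with its degree \cite{Alonso}. Finite-blocklength converses \cite{ZhangYangWei} do not quantify these limitations, because a mapping of small gain or degree can still combine arbitrarily many measurements.

This paper gives bounds that hold at every block length. We consider independent and identically distributed (i.i.d.) Gaussian measurement vectors, a fixed positive rate, ADCs of bounded resolution, and an arbitrary digital mapping. The minimum mean squared error (MMSE) estimator of the task may be any nonconstant polynomial, which covers the channel estimation and covariance recovery tasks of \cite{Bernardo}. Our contributions in this setting are as follows.
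\begin{itemize}
\item We find the trade-off between analog gain and distortion for ADCs with Gaussian input noise, up to logarithmic factors. If the $r$-th mean of the gain is at most $L$, the smallest gap to the distortion-rate function is $L^{-2r/(3r-2)+o(1)}$. No structure is imposed on the analog mapping.
\item For noiseless ADCs and polynomial mappings, we show that a gap $\eps$ requires degree $\Omega(\eps^{-1/2})$ and that degree $\eps^{-1-o(1)}$ suffices. This quantifies \cite[Theorem 1]{Alonso} and shows that unbounded degree is needed there. We do not determine the exact exponent for the degree.
\item We prove that every near-optimal system is unstable under small Gaussian perturbations of its input. For linear tasks, we give a version with explicit constants that needs no block structure.
\end{itemize}
Sensitivity of source codes has been studied in other contexts. Shirani and Pradhan \cite{ShiraniPradhan} showed that standard random code ensembles lose the correlation between nearby inputs. Mazumdar, Chandar, and Wornell \cite{Mazumdar} asked how many bits of a near-optimal lossy code must change when one source symbol is edited. Our instability theorem concerns every individual code and a small perturbation of all the measurements.

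Section \ref{sec:problem} describes the model and the tools. Section \ref{sec:main} states the main results, and Section \ref{sec:linear} treats linear tasks of arbitrary dimension. Section \ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Problem Formulation and Analysis Tools}\label{sec:problem}

\subsection{Problem Setup and Model Assumptions}

Let $(\bs_j,\bx_j)$, $j=1,\dots,n$, be i.i.d.\ pairs of a square-integrable \emph{task vector} in $\R^K$ and a \emph{measurement vector} $\bx_j\sim\mathcal{N}(\mathbf{0},\mathbf{I}_N)$. Any nonsingular covariance reduces to this case by whitening, which preserves degrees and changes gains by a constant factor. We assume that the MMSE estimator $f(\bx)=\E\{\bs|\bx\}$ is a nonconstant polynomial map of degree $m$. We center it so that $\E f(\bx)=\mathbf{0}$, and put $v=\E\|f(\bx)\|^2$. Write $\bX=(\bx_1,\dots,\bx_n)$ and $\bS=(f(\bx_1),\dots,f(\bx_n))$. Logarithms are natural.

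A \emph{system} of rate $R$ has a measurable analog mapping $h_{\mathrm a}=(h_1,\dots,h_P):\R^{nN}\to\R^P$, followed by $P$ scalar ADCs with outputs
\begin{equation}
z_i=\mathcal{Q}_i\big(h_i(\bX)+\sigma w_i\big),\qquad i=1,\dots,P.
\end{equation}
Here $\sigma\ge0$, and the $w_i$ are standard Gaussian variables independent of each other and of the data. The ADC $\mathcal{Q}_i$ reports which of $M_i$ intervals contains its input. Its thresholds are arbitrary, and
\begin{equation}\label{eq:budget}
2\le M_i\le\tilde M,\qquad \sum_{i=1}^P\log M_i\le nR .
\end{equation}
Hence $P\le nR/\log2$ and $H(\bz)\le nR$. An arbitrary digital mapping produces the estimate $\hS=h_{\mathrm d}(\bz)$. By orthogonality, the mean squared error (MSE) per task vector is the MMSE plus the \emph{quantizer-dependent MSE}
\[
\MSE=\frac1n\E\|\bS-\hS\|^2 .
\]
The limit for vector quantizers is the indirect distortion-rate function
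\[
D(R)=\inf\big\{\E\|f(\bx)-\hat\bs\|^2:\ I(\bx;\hat\bs)\le R\big\}.
\]
We call $\MSE-D(R)$ the \emph{gap} of the system. We study two restrictions on the hardware, one at a time.

\begin{restriction}[Finite gain]\label{res:gain}
The ADC noise level is $\sigma=1$, each $h_i$ is locally Lipschitz, and for a given $r\in[1,\infty)$,
\[
\Big(\frac1P\sum_{i=1}^P\E\|\nabla h_i(\bX)\|^r\Big)^{1/r}\le L .
\]
For $r=\infty$, the requirement is that every $h_i$ is $L$-Lipschitz.
\end{restriction}

The ADC noise fixes the unit of gain. For a linear combiner and $r=2$, the restriction says that the average signal-to-noise ratio at the ADC inputs is at most $L^2$.

\begin{restriction}[Finite degree]\label{res:degree}
The ADCs are noiseless ($\sigma=0$), and each $h_i$ is a polynomial in $\bX$ of degree at most $d$ with arbitrary coefficients.
\end{restriction}

Let $\eps_r(L)$ and $\eps_{\mathrm{poly}}(d)$ denote the infimum of the gap under Restrictions \ref{res:gain} and \ref{res:degree}, respectively. The infimum is over $n$, $P$, the ADCs, and both mappings. We fix $f$, $R>0$, $\tilde M\ge2$, and $r$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these and may change between lines. We write $A\lesssim B$ if $A\le B(\log n)^C$ for all large $n$.

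\subsection{Analysis Techniques for Nonlinear Analog Mappings}

The infimum defining $D(R)$ is attained, by tightness and lower semicontinuity. It is positive because some coordinate of $f(\bx)$ has no atoms. Since $D$ is convex and tends to zero, it decreases strictly from $D(0)=v$. Fix $\beta>0$ such that $-1/\beta$ is a subgradient of $D$ at $R$, and let $F=R+\beta D(R)$. The source coding converse then reads
\begin{equation}\label{eq:converse}
I(\bX;W)+\beta\,\E\|\bS-\hS(W)\|^2\ge nF
\end{equation}
for every random variable $W$ and every estimator $\hS(W)$.

We will apply \eqref{eq:converse} to descriptions obtained by running a system twice on nearly equal inputs. For $0<\eps<1$, let
\begin{equation}\label{eq:pair}
\bX=\sqrt{1-\eps}\,\bY+\sqrt\eps\,\bG,\qquad \bX'=\sqrt{1-\eps}\,\bY+\sqrt\eps\,\bG',
\end{equation}
where $\bY,\bG,\bG'$ are independent standard Gaussian vectors. Then $\E\|\bX-\bX'\|^2=2\eps\,\E\|\bX\|^2$. The correlation between $\bX$ and $\bX'$ is $1-\eps=\cos\theta_\eps$, where $\theta_\eps\le2\sqrt\eps$. We denote by $\bz'$ and $\hS'$ the outputs of the system on input $\bX'$ with fresh ADC noise.

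We use three known facts about Gaussian vectors.
\begin{enumerate}
\item[(F1)] If $\mu$ is Gaussian with covariance $\eps\mathbf I$ and $g$ is a $B$-Lipschitz map between Euclidean spaces, then $\|\int g\,d\mu'-\int g\,d\mu\|^2\le2\eps B^2\,\KL(\mu'\|\mu)$ for every law $\mu'$. This follows from Talagrand's transportation inequality \cite{Talagrand}.
\item[(F2)] If $p$ is real-valued and locally Lipschitz, then $\E|p(\bX)-p(\bX')|\le\theta_\eps\E\|\nabla p(\bX)\|$. This is the rotation argument of Maurey and Pisier \cite{Pisier}. One integrates along $\bX\cos\theta+\tilde\bX\sin\theta$, with $\tilde\bX$ an independent copy of $\bX$, where position and velocity are independent standard Gaussian vectors.
\item[(F3)] If $h$ is a polynomial of degree at most $d$, then $h(\bX)$ and $h(\bX')$ have different signs with probability at most $d\theta_\eps/\pi$. This is due to Kane \cite[Theorem 1]{Kane}.
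\end{enumerate}

\section{Main Results}\label{sec:main}

The following quantity connects the gap of a system to its analog hardware.

\begin{definition}
The \emph{instability factor} of the $i$-th ADC at level $\eps$ is $\delta_i(\eps)=\Pr\{z_i\ne z_i'\}$, where the two inputs are related by \eqref{eq:pair}.
\end{definition}

\begin{proposition}\label{prop:instability}
There are $\eps_0,c_0>0$, depending only on $f$, $R$, and $\tilde M$, with the following property. Consider any system of rate $R$, with any $n$, any analog mapping, and any $\sigma\ge0$. If its gap is at most $\eps$ and $0<\eps\le\eps_0$, then
\begin{equation}\label{eq:instability}
\sum_{i=1}^P\delta_i(\eps)\ge c_0n .
\end{equation}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:instability}.
\end{proof}

By \eqref{eq:budget}, the right side of \eqref{eq:instability} is at least a constant fraction of $P$. The idea is that the two runs must give substantially different estimates, although each is almost optimal for $\bX$. Their average is then much more accurate than either one, as in multiple description coding \cite{Ozarow}. By \eqref{eq:converse}, this is possible only if $\bz'$ carries many bits that $\bz$ does not.

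The next proposition supplies the codebooks for our constructions. Its starting point is the $O(\log n/n)$ redundancy of block quantization \cite{ZhangYangWei,YangZhang}, which we rederive for the sources at hand.

\begin{proposition}\label{prop:code}
Let $n$ be large and $P=\lfloor nR/\log2\rfloor$. There are codewords $\bc_u\in\R^{nK}$ and functions $e_u(\bX)\ge0$, indexed by $u\in\{\pm1\}^P$, and an event $\mathcal G$ determined by $\bX$ with $\Pr\{\mathcal G\}\ge1-n^{-3}$, such that the following hold with $e_{\min}=\min_ue_u$.
\begin{enumerate}
\item[(a)] On $\mathcal G$, $e_u=\|\bS-\bc_u\|^2$. Uniformly in $u$, we have $\sup e_u\lesssim n$, and the Lipschitz constant of $e_u$ is $\lesssim\sqrt n$.
\item[(b)] Every random label $\bz\in\{\pm1\}^P$, jointly distributed with $\bX$, satisfies
\[
\E\|\bS-\bc_{\bz}\|^2\le nD(R)+\E\{e_{\bz}-e_{\min}\}+(\log n)^C .
\]
\item[(c)] The probabilities $\omega_u(\bX)\propto\exp(-2\beta e_u(\bX))$ satisfy $\E\sum_u\omega_u(e_u-e_{\min})\lesssim1$.
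\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:code}.
\end{proof}

These two propositions lead to the two main theorems.

\begin{theorem}\label{thm:gain}
Let $f$ be a nonconstant polynomial, $R>0$, $\tilde M\ge2$, and $r\in[1,\infty]$. Put $\alpha_r=2r/(3r-2)$, with $\alpha_\infty=2/3$. Under Restriction \ref{res:gain}, for all large $L$,
\begin{equation}
c\,L^{-\alpha_r}\ \le\ \eps_r(L)\ \le\ L^{-\alpha_r}(\log L)^C .
\end{equation}
The upper bound is achieved with one-bit ADCs.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:gain}.
\end{proof}

\begin{theorem}\label{thm:degree}
Let $f$ be a nonconstant polynomial, $R>0$, and $\tilde M\ge2$. Under Restriction \ref{res:degree},
\begin{equation}
c\,d^{-2}\ \le\ \eps_{\mathrm{poly}}(d)\ \le\ d^{-1}(\log d)^C .
\end{equation}
The lower bound holds for all $d\ge1$. The upper bound holds for all large $d$ and is achieved with one-bit ADCs.
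\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:degree}.
\end{proof}

The exponent in Theorem \ref{thm:gain} can be understood as follows. By Proposition \ref{prop:instability}, a gap $\eps$ forces a typical ADC input to cross a threshold about $\eps^{-1/2}$ times as $\bX$ is rotated into an independent copy. The system can afford to lose only a fraction $\eps$ of its bits to ADC noise, so all these crossings together may occupy only a fraction $\eps$ of the rotation. The gain must therefore be about $\eps^{-3/2}$ on a set of probability $\eps$, and its $r$-th mean is $\eps^{-3/2+1/r}$. Asymptotically, halving the gap costs about $9$ dB of peak gain, $6$ dB of root mean square gain, or $3$ dB of mean gain.

The exponents do not depend on the task or on the rate. In particular, matching the degree of the analog mapping to that of the task does not close the gap. For the covariance recovery task of \cite{Salamatian,Bernardo}, quadratic mappings followed by ADCs of bounded resolution stay a fixed distance from $D(R)$, however many measurement vectors they combine. The lower bounds cover the affine digital mappings of those works as a special case. The upper bounds are existence results that use a look-up table as the digital mapping.

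\section{Extension to Linear Tasks of Arbitrary Dimension}\label{sec:linear}

The constants above depend on $f$. For linear tasks we can give a bound that applies to a single measurement vector of any dimension, which is the setting of \cite[Section III]{Bernardo}. Let $n=1$ and $f(\bx)=\boldsymbol\Gamma\bx$, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\boldsymbol\Gamma\boldsymbol\Gamma^T$. Let $R_{\boldsymbol\Gamma}(\cdot)$ be the rate-distortion function of $\boldsymbol\Gamma\bx$, given by reverse water-filling. For a system with $\MSE<\sum_k\lambda_k$, define
\[
\Delta=\sum_{i=1}^P\log M_i-R_{\boldsymbol\Gamma}(\MSE),\qquad
\Keff=\frac{\sum_k\lambda_k-\MSE}{\lambda_1}.
\]
Thus $\Delta$ is the rate that the system wastes, and $\Keff$ is the effective number of task components that it recovers.

\begin{theorem}\label{thm:linear}
For any such system, with any analog mapping and any $\sigma\ge0$, if $0<\eps\le1/36$ and $\Delta\le\eps\Keff$, then
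\begin{equation}\label{eq:linear}
\sum_{i=1}^P\delta_i(\eps)\ge\frac{\Keff^2}{576\,(2+\log\tilde M)^2\,P}.
\end{equation}
Moreover, every such system with $P\le a\Keff$ satisfies $\Delta\ge c\Keff L^{-\alpha_r}$ under Restriction \ref{res:gain} with $L\ge1$, and $\Delta\ge c\Keff d^{-2}$ under Restriction \ref{res:degree}. Here $c>0$ depends only on $a$, $\tilde M$, and $r$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:linear}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Gaussian measurements, polynomial tasks, and ADCs of bounded resolution, we showed that near-optimal task-based quantizers are necessarily unstable. With noisy ADCs, this determines the trade-off between analog gain and distortion up to logarithmic factors. With noiseless ADCs, it shows that the degree of a polynomial analog mapping must grow as a power of the inverse gap, and our construction shows that such growth is enough.

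Three questions remain open. The exponent in Theorem \ref{thm:degree} is only known to lie between $1$ and $2$. We have not determined the logarithmic factor in Theorem \ref{thm:gain}. Finally, our constructions use exponentially many codewords, and we do not know whether small analog circuits attain the same exponents.

\appendices

\section{Proof of Proposition \ref{prop:instability}}\label{app:instability}

Replacing the digital mapping by $\hS=\E\{\bS|\bz\}$ does not increase the gap or change $\delta_i$, so we assume this form. Let $\tau=(v-D(R))/2>0$ and require $\eps_0\le\tau$. Then
\begin{equation}\label{eq:energy}
\E\langle\bS,\hS\rangle=\E\|\hS\|^2=n(v-\MSE)\in[n\tau,nv].
\end{equation}
For $g:\R^N\to\R^K$, write $g(\bX)=(g(\bx_1),\dots,g(\bx_n))$ and $\|g\|_2^2=\E\|g(\bx)\|^2$. The operator $Tg(\bx)=\E\{g(\bx')|\bx\}$ multiplies the Hermite component of degree $j$ by $(1-\eps)^j$. The pairs $(\bX,\bz)$ and $(\bX',\bz')$ are i.i.d.\ given $\bY$, and $\bz$ is independent of $\bX'$ given $\bX$. Hence $\E\langle g(\bX),\hS'\rangle=\E\langle g(\bX'),\hS\rangle=\E\langle Tg(\bX),\hS\rangle$, that is,
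\begin{equation}\label{eq:identity}
\E\langle g(\bX),\hS-\hS'\rangle=\E\langle(g-Tg)(\bX),\hS\rangle .
\end{equation}

\emph{Step 1: The outputs reveal little about the perturbation.} We have $\|f-Tf\|_2\le m\eps\sqrt v$. Equations \eqref{eq:energy} and \eqref{eq:identity} with $g=f$ give
\begin{equation}\label{eq:second}
\E\|\bS-\hS'\|^2=n\MSE+2\E\langle\bS,\hS-\hS'\rangle\le n\big(D(R)+\eps+2mv\eps\big).
\end{equation}
Let $C_1=\beta(1+2mv)$. By \eqref{eq:converse} with $W=\bz'$, we get $I(\bX;\bz')\ge nR-C_1n\eps$. The Markov chains $\bX-\bY-\bz'$ and $\bY-\bX-\bz$ give
\[
I(\bX;\bz')\le I(\bY;\bz')=I(\bY;\bz)=I(\bX;\bz)-I(\bX;\bz|\bY).
\]
Since $I(\bX;\bz)\le nR$, it follows that
\begin{equation}\label{eq:leak}
I(\bX;\bz|\bY)\le C_1n\eps .
\end{equation}

\emph{Step 2: The two estimates are far apart.} The operator $\mathcal L=\bx\cdot\nabla-\sum_k\partial_k^2$ multiplies the Hermite component of degree $j$ by $j$. As $f$ is centered, some polynomial $g_0$ satisfies $\mathcal Lg_0=f$. Let $\chi$ be smooth, compactly supported, and equal to one near the origin. Then $\mathcal L\big(g_0\,\chi(\cdot/\rho)\big)\to f$ in $\|\cdot\|_2$ as $\rho\to\infty$. We can therefore fix a smooth compactly supported $g$ with $\|\mathcal Lg-f\|_2\le\sqrt\tau/4$. Let $B$ be its Lipschitz constant. The Hermite expansion shows that $(g-Tg)/\eps\to\mathcal Lg$ in $\|\cdot\|_2$ as $\eps\to0$. For small $\eps_0$ we thus have $\|(g-Tg)/\eps-f\|_2\le\sqrt\tau/2$. By \eqref{eq:energy}, \eqref{eq:identity}, and the Cauchy-Schwarz inequality,
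\begin{equation}\label{eq:covlower}
\E\langle g(\bX),\hS-\hS'\rangle\ge\eps\Big(\E\|\hS\|^2-\tfrac12\sqrt{n\tau\,\E\|\hS\|^2}\Big)\ge\frac{n\tau\eps}{2}.
\end{equation}
Since $\bX$ and $\hS'$ are independent given $\bY$, the left side equals
\[
\E\big\langle\E\{g(\bX)|\bY,\bz\}-\E\{g(\bX)|\bY\},\ \hS-\E\{\hS|\bY\}\big\rangle .
\]
The map $\bX\mapsto g(\bX)$ is $B$-Lipschitz. By (F1) and \eqref{eq:leak}, the first vector has mean squared norm at most $2B^2C_1n\eps^2$. The second has mean squared norm $\frac12\E\|\hS-\hS'\|^2$. Comparison with \eqref{eq:covlower} yields
\begin{equation}\label{eq:far}
\E\|\hS-\hS'\|^2\ge c_1n,\qquad c_1=\frac{\tau^2}{4B^2C_1}.
\end{equation}

\emph{Step 3: The second run carries new bits.} The parallelogram identity, \eqref{eq:second}, and \eqref{eq:far} give
\[
\E\Big\|\bS-\frac{\hS+\hS'}{2}\Big\|^2\le n\Big(D(R)+(1+mv)\eps-\frac{c_1}{4}\Big).
\]
Require $(1+mv)\eps_0\le c_1/8$ and apply \eqref{eq:converse} with $W=(\bz,\bz')$. Then $H(\bz,\bz')\ge nR+\beta c_1n/8$, so $H(\bz'|\bz)\ge\beta c_1n/8$. On the other hand, the binary entropy satisfies $\Hb(\delta)\le2\sqrt\delta$. Fano's inequality and the Cauchy-Schwarz inequality give
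\begin{equation}\label{eq:fano}
H(\bz'|\bz)\le\sum_i\big(\Hb(\delta_i)+\delta_i\log\tilde M\big)\le(2+\log\tilde M)\Big(P\sum_i\delta_i\Big)^{1/2}.
\end{equation}
Since $P\le nR/\log2$, this proves \eqref{eq:instability}.

\section{Proof of Proposition \ref{prop:code}}\label{app:code}

\emph{Step 1: The optimal test channel.} This step is classical \cite{Csiszar}. Let $(\bx,\hat\bs)$ attain $D(R)$. Replacing $\hat\bs$ by $\E\{f(\bx)|\hat\bs\}$, we may assume that its law $\nu$ has finite moments of all orders. We have $I(\bx;\hat\bs)=R$ because $D$ is strictly decreasing. For $\lambda>0$, define the probability measure
\[
\nu_{\lambda,\bx}(d\bc)=\frac{e^{-\lambda\|f(\bx)-\bc\|^2}\nu(d\bc)}{Z_\lambda(\bx)} .
\]
Jensen's inequality gives $0\le-\log Z_\beta(\bx)\le C(1+\|f(\bx)\|^2)$. Any channel $Q_\bx$ with output $\bc$ satisfies
\[
\E\,\KL(Q_\bx\|\nu)+\beta\E\|f(\bx)-\bc\|^2=\E\,\KL(Q_\bx\|\nu_{\beta,\bx})-\E\log Z_\beta(\bx).
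\]
The left side is at least $F$, with equality for the optimal channel. The right side is minimized only by $Q_\bx=\nu_{\beta,\bx}$. So this is the optimal channel, and
\begin{equation}\label{eq:gibbs}
-\E\log Z_\beta(\bx)=F,\qquad\E\,\KL(\nu_{\beta,\bx}\|\nu)=R .
\end{equation}

\emph{Step 2: A slope adapted to the input.} Given $\bX$, let $\nu_\lambda=\bigotimes_j\nu_{\lambda,\bx_j}$. Under $\bc\sim\nu_\lambda$, the distortion $\zeta=\|\bS-\bc\|^2$ is a sum of $n$ independent terms. Let $\mu(\lambda)$ and $V(\lambda)$ be its mean and variance, and put $\iota(\lambda)=\KL(\nu_\lambda\|\nu^{\otimes n})$. Direct calculation gives
\begin{equation}\label{eq:tilt}
\mu'=-V,\qquad\iota'=\lambda V,\qquad\iota(\beta)+\beta\mu(\beta)=-\sum_j\log Z_\beta(\bx_j).
\end{equation}
Tilting by a decreasing function of the distortion lowers its moments. So the $j$-th term of $\zeta$ has third moment at most $C(1+\|f(\bx_j)\|^6)$ for every $\lambda$. The minimum of its variance over $\lambda\in[\beta/2,2\beta]$ is positive with positive probability. Otherwise $\|f(\bx)-\bc\|$ would be $\nu$-almost surely constant for almost every $\bx$, and \eqref{eq:gibbs} would give $R=0$. Also, $\iota(\beta)$ is a sum of $n$ i.i.d.\ terms with mean $R$ and finite moments of all orders.

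Markov's inequality with a high moment now gives an event $\mathcal E$ of probability $1-O(n^{-2})$ with the following properties. On $\mathcal E$ we have $|\iota(\beta)-nR|\le n^{2/3}$. In addition, for all $\lambda\in[\beta/2,2\beta]$, we have $cn\le V(\lambda)\le Cn$, and the third absolute central moments of the terms of $\zeta$ sum to at most $Cn$.

By \eqref{eq:tilt}, on $\mathcal E$ there is $\lambda=\lambda(\bX)$ in this interval with
\[
\iota(\lambda)=nR-\log n,\qquad|\lambda-\beta|\le C\big(|\iota(\beta)-nR|+\log n\big)/n .
\]
Since $(\iota+\beta\mu)'=(\lambda-\beta)V$, we obtain
\[
\beta\mu(\lambda)\le-\sum_j\log Z_\beta(\bx_j)-nR+\log n+Cn(\lambda-\beta)^2 .
\]
The variance of $\iota(\beta)$ is $O(n)$. Taking expectations over $\mathcal E$ and using \eqref{eq:gibbs} therefore gives $\E\{\mu(\lambda)\mathbf 1_{\mathcal E}\}\le nD(R)+C\log n$.

\emph{Step 3: Random coding.} On $\mathcal E$, the Berry-Esseen theorem gives $\nu_\lambda\{\mu<\zeta\le\mu+C_2\}\ge c/\sqrt n$ for a large constant $C_2$, where $\mu=\mu(\lambda)$. Since $d\nu^{\otimes n}/d\nu_\lambda=e^{\lambda(\zeta-\mu)-\iota(\lambda)}$, it follows that
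\[
\nu^{\otimes n}\{\zeta\le\mu+C_2\}\ge c\sqrt n\,e^{-nR}.
\]
Take one codeword equal to zero and draw the other $2^P-1$ independently from $\nu^{\otimes n}$. As $2^P\ge e^{nR}/2$, on $\mathcal E$ some codeword has distortion at most $\mu+C_2$, except with probability at most $e^{-c\sqrt n}$. In all other cases we use the zero codeword. These cases have probability $O(n^{-2})$, so they contribute $O(1)$ by the Cauchy-Schwarz inequality. Hence some codebook $\{\bc^0_u\}$ satisfies
\begin{equation}\label{eq:redundancy}
\E\min_u\|\bS-\bc^0_u\|^2\le nD(R)+C\log n .
\end{equation}

\emph{Step 4: Clipping.} Choose $\rho=C\sqrt{\log n}$ with $\Pr\{\|\bx\|>\rho\}\le n^{-4}$, and let $\mathcal G=\{\max_j\|\bx_j\|\le\rho\}$. Let $\bar\bx_j$ be the projection of $\bx_j$ onto the ball of radius $\rho$, and put $\bar\bS=(f(\bar\bx_j))_j$. The Cauchy-Schwarz inequality gives $\E\|\bS-\bar\bS\|^2\le C/n$. Let $b=\max_{\|\bx\|\le\rho}\|f(\bx)\|$. Obtain $\bc_u$ by projecting each of the $n$ letters of $\bc^0_u$ onto the ball of radius $b$. This does not increase the distance to $\bar\bS$. Define $e_u=\|\bar\bS-\bc_u\|^2$.

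Both $b$ and the Lipschitz constant of $\bX\mapsto\bar\bS$ are $\lesssim1$, and $\|\bar\bS-\bc_u\|\le2b\sqrt n$. This proves (a). The triangle inequality in $L^2$ and \eqref{eq:redundancy} give
\[
\E e_{\min}\le nD(R)+C\log n,\qquad\E\|\bS-\bc_\bz\|^2\le\E e_\bz+C(1+b),
\]
which proves (b).

\emph{Step 5: The randomized label.} Draw $\bz$ from $\omega(\bX)$ and put $\Omega=\E\{e_\bz-e_{\min}\}$. Since $-\log\omega_u\ge2\beta(e_u-e_{\min})$, we have $H(\bz|\bX)\ge2\beta\Omega$. Thus $I(\bX;\bz)\le nR-2\beta\Omega$. By \eqref{eq:converse} and (b),
\[
nR-2\beta\Omega+\beta\big(nD(R)+\Omega+(\log n)^C\big)\ge nF .
\]
Therefore $\Omega\le(\log n)^C$, which is (c).

\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}

\subsection{Lower Bound}

Suppose the gap is at most $\eps\in(0,\eps_0]$. By \eqref{eq:converse}, $I(\bX;\bz)\ge nR-\beta n\eps$. The ADC noises are independent, so
\[
\sum_iH(z_i|\bX)=H(\bz|\bX)\le\beta n\eps .
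\]
Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. For each threshold $t$ of the $i$-th ADC, the comparison $\mathbf 1\{h_i(\bX)+w_i>t\}$ is almost surely a function of $z_i$. Given $\bX$, it equals one with probability $p_{it}=\Phi(h_i(\bX)-t)$. Hence
\begin{equation}\label{eq:uncertain}
\sum_{i,t}\E\Hb(p_{it})\le\tilde M\beta n\eps .
\end{equation}
Let $p_{it}'$ be the same function evaluated at $\bX'$. The comparison differs between the two runs with probability
\[
\E\big\{p_{it}(1-p_{it})+p'_{it}(1-p'_{it})+(p_{it}-p'_{it})^2\big\}\le2\E\Hb(p_{it})+\E|p_{it}-p'_{it}| .
\]
If $z_i\ne z_i'$, some comparison of that ADC differs. By (F2) and \eqref{eq:uncertain},
\[
\sum_i\delta_i(\eps)\le Cn\eps+2\sqrt\eps\sum_{i,t}\E\big\{\phi(h_i-t)\|\nabla h_i\|\big\}.
\]
We have $\phi(y)\le C\Hb(\Phi(y))$ for all $y$, because $\Hb(\Phi(y))\sim|y|\phi(y)/2$ as $|y|\to\infty$. So \eqref{eq:uncertain} gives $\sum_{i,t}\E\phi(h_i-t)\le Cn\eps$. H\"older's inequality, $\phi\le1$, and Restriction \ref{res:gain} now yield
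\[
\sum_{i,t}\E\big\{\phi(h_i-t)\|\nabla h_i\|\big\}\le(Cn\eps)^{1-1/r}(\tilde MP)^{1/r}L\le Cn\eps^{1-1/r}L .
\]
By Proposition \ref{prop:instability},
\[
c_0\le C\eps+C\eps^{3/2-1/r}L .
\]
Since $3/2-1/r=1/\alpha_r$, this forces $\eps\ge cL^{-\alpha_r}$ for all $L\ge1$. Systems whose gap exceeds $\eps_0$ satisfy the same bound after $c$ is reduced.

\subsection{Upper Bound}

We select a codeword by an exponential race, as in \cite{LiElGamal}. This gives a partition with a thin boundary; randomized rounding serves a similar purpose in \cite{KORW}. We then drive the ADCs with a signed margin, much as \cite[Appendix A]{Alonso} uses a signed distance to the cell boundary.

Take the codebook of Proposition \ref{prop:code} and independent exponential variables $\xi_u$ of mean one. Define the scores
\[
a_u(\bX)=-\log\xi_u-2\beta e_u(\bX).
\]
Let $u^*$ be the label with the largest score and $\gamma(\bX)$ its lead over the second largest. For fixed $\bX$, the variables $\xi_u/\omega_u$ are independent and exponential with rates $\omega_u$, and $u^*$ indexes the smallest one. So $u^*$ has law $\omega$. The label $u$ leads by more than $y\ge0$ with probability
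\[
\frac{e^{-y}\omega_u}{e^{-y}\omega_u+1-\omega_u}\ge e^{-y}\omega_u .
\]
Summing over $u$ gives $\Pr\{\gamma\le1/n\}\le1/n$. By Proposition \ref{prop:code}(c) and Markov's inequality, we can fix the $\xi_u$ so that
\begin{equation}\label{eq:race}
\E\{e_{u^*}-e_{\min}\}\lesssim1,\qquad\Pr\{\gamma(\bX)\le1/n\}\le3/n .
\end{equation}

Use sign quantizers, the digital mapping $\bz\mapsto\bc_\bz$, and the analog mapping
\[
h_i(\bX)=2\sqrt{\log n}\,\sum_uu_i\min\Big\{1,\ n\Big(a_u-\max_{u'\ne u}a_{u'}\Big)_+\Big\}.
\]
Each term is Lipschitz, and at most one term is nonzero at any point. A Lipschitz function has zero gradient almost everywhere on its zero set. Hence $\|\nabla h_i\|\lesssim n^{3/2}$ almost everywhere, by Proposition \ref{prop:code}(a). Moreover, $h_i$ is locally constant where $\gamma>1/n$. By \eqref{eq:race}, the gain in Restriction \ref{res:gain} is $\lesssim n^{3/2-1/r}=n^{1/\alpha_r}$.

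When $\gamma>1/n$, we have $h_i=2\sqrt{\log n}\,u^*_i$. In that case $\bz=u^*$ except with probability at most $Pn^{-2}$. Therefore $\Pr\{\bz\ne u^*\}=O(1/n)$. Since $e_u\lesssim n$, \eqref{eq:race} gives $\E\{e_\bz-e_{\min}\}\lesssim1$. By Proposition \ref{prop:code}(b), the gap is $\lesssim1/n$. Choosing $n=\lfloor L^{\alpha_r}(\log L)^{-C}\rfloor$ with $C$ large completes the proof.

\section{Proof of Theorem \ref{thm:degree}}\label{app:degree}

\subsection{Lower Bound}

Applying (F3) to $h_i-t$ for each threshold $t$ gives $\delta_i(\eps)\le\tilde Md\sqrt\eps$. If the gap is at most $\eps\in(0,\eps_0]$, Proposition \ref{prop:instability} gives $c_0n\le P\tilde Md\sqrt\eps$, so $\eps\ge cd^{-2}$. Gaps above $\eps_0$ are covered by reducing $c$.

\subsection{Upper Bound}

A polynomial cannot take an exact maximum, and a weighted vote among codewords need not return the label of a good one. We therefore run several races and use the first one that has a dominant winner. The selection uses Newman's rational approximation of the sign function \cite{Newman}, in the manner of Beigel, Reingold, and Spielman \cite{BRS}.

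\emph{Step 1: Polynomial weights.} Take the codebook of Proposition \ref{prop:code}. All values $4\beta e_u$ lie in an interval $[0,y_0]$ with $1\le y_0\lesssim n$. The Taylor polynomial $\psi$ of $e^{-y}$ of degree $\lceil10y_0\rceil$ satisfies $\frac23\le\psi(y)e^y\le\frac43$ on this interval. Let $J=\lceil50\log n\rceil$, and take independent exponential variables $\xi_{\ell u}$ of mean one for $\ell=1,\dots,J$. Define
\[
W_{\ell u}=\xi_{\ell u}^{-2}\,\psi\big(4\beta\|\bS-\bc_u\|^2\big),\qquad
\Sigma_\ell=\sum_uW_{\ell u},\qquad
\kappa_\ell=\frac{\sum_uW_{\ell u}^2}{\Sigma_\ell^2}.
\]
Each $W_{\ell u}$ is a polynomial in $\bX$ of degree $\lesssim n$, and it is positive on $\mathcal G$. Let $\vartheta$ be uniform on $[0.6,0.8]$ and independent of everything else. The \emph{winner} of race $\ell$ is the label of largest weight. The race is \emph{decisive} if $\kappa_\ell>\vartheta$. On $\mathcal G$, the winner of a decisive race holds more than $0.6$ of the total weight, since $\kappa_\ell\le\max_uW_{\ell u}/\Sigma_\ell$.

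\emph{Step 2: The first decisive race.} Fix $\bX\in\mathcal G$ and define probabilities $\tilde\omega_u\propto\psi(4\beta e_u)^{1/2}$, so that $\tilde\omega_u\le\sqrt2\,\omega_u$. The weights in race $\ell$ are proportional to $(\xi_{\ell u}/\tilde\omega_u)^{-2}$. Thus the winner has law $\tilde\omega$, and the winning time $t=\min_u\xi_{\ell u}/\tilde\omega_u$ is exponential with mean one. Given the winner and $t$, every other time is $t$ plus an exponential variable of rate $\tilde\omega_u$. The conditional mean of the total losing weight divided by the winning weight is therefore at most
\[
\sum_u\tilde\omega_u\int_0^\infty\frac{t^2}{(t+y)^2}\,dy=t .
\]
By Markov's inequality, this ratio is at most $0.1$ with probability at least $(1-e^{-0.05})/2>0.02$. When that happens, $\kappa_\ell\ge1/1.21>0.8$.

So for every $\vartheta$, each race is decisive with probability at least $0.02$, independently of the others. No race is decisive with probability at most $0.98^J\le1/n$. Otherwise, let $\ell^*$ be the first decisive race and $u^*$ its winner. Then
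\begin{equation}\label{eq:winner}
\Pr\{u^*=u\,|\,\bX\}\le\sum_{\ell\ge1}0.98^{\ell-1}\tilde\omega_u\le50\sqrt2\,\omega_u .
\end{equation}
Also, some $\kappa_\ell$ lies within $n^{-2}$ of $\vartheta$ with probability at most $10Jn^{-2}$. Let $\mathcal F$ be the event that $\mathcal G$ holds, some race is decisive, and $|\kappa_\ell-\vartheta|\ge n^{-2}$ for all $\ell$. We have shown that $\Pr\{\mathcal F\}=1-O(1/n)$.

\emph{Step 3: A rational selector.} Let $s=\lceil\log_9(10J)\rceil$ and
\[
A(y)=\prod_{j=0}^{\lceil2\log_2n\rceil}(y+2^{-j})^{2s},\qquad
\eta(y)=\frac{A(y)}{A(y)+A(-y)}\in[0,1].
\]
For $y\in[n^{-2},1]$, all ratios $|2^{-j}-y|/(2^{-j}+y)$ are at most one, and one of them is at most $1/3$. Hence $\eta(-y)=1-\eta(y)\le9^{-s}\le1/(10J)$. Put $\eta_\ell=\eta(\kappa_\ell-\vartheta)$ and
\[
\tilde h_i=\sum_{\ell=1}^J\Big(\eta_\ell\prod_{\ell'<\ell}(1-\eta_{\ell'})\Big)\frac{\sum_uu_iW_{\ell u}}{\Sigma_\ell}.
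\]
The coefficients in parentheses are nonnegative and sum to at most one. On $\mathcal F$, the coefficient of $\ell^*$ is at least $(1-1/(10J))^J\ge0.9$. The fraction that it multiplies has sign $u^*_i$ and magnitude at least $0.2$, and all other fractions lie in $[-1,1]$. Thus $u_i^*\tilde h_i\ge0.18-0.1>0$ on $\mathcal F$.

Now define
\[
h_i=\tilde h_i\prod_{\ell=1}^J\Sigma_\ell^{\,2\deg A+1}\big(A(\kappa_\ell-\vartheta)+A(\vartheta-\kappa_\ell)\big).
\]
The product is positive on $\mathcal G$ and clears all denominators. So $h_i$ is a polynomial of degree at most $J(2\deg A+1)\max_{\ell,u}\deg W_{\ell u}\lesssim n$.

With sign quantizers, $\bz=u^*$ on $\mathcal F$. By \eqref{eq:winner} and Proposition \ref{prop:code}(a) and (c), we get $\E\{e_\bz-e_{\min}\}\lesssim1$ on average over $(\xi,\vartheta)$. Fix values of $(\xi,\vartheta)$ for which this bound holds. By Proposition \ref{prop:code}(b), the digital mapping $\bz\mapsto\bc_\bz$ has gap $\lesssim1/n$. Choosing $n=\lfloor d(\log d)^{-C}\rfloor$ with $C$ large completes the proof.

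\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

We follow Appendix \ref{app:instability}, with a perturbation shaped like the estimation error. Let $\hat\bx=\E\{\bx|\bz\}$. Rotate the coordinates so that the covariance of $\bx-\hat\bx$ is $\mathrm{diag}(\rho_1,\dots,\rho_N)$, where $0<\rho_k\le1$. Put $\tau_k=1-\rho_k=\E\{x_k\hat x_k\}$ and $V=\sum_k\tau_k$. Then $\sum_k\lambda_k-\MSE\le\lambda_1V$, so $\Keff\le V$ and $\Delta\le\eps V$. The Gaussian test channel with the same error covariance has task distortion at most $\MSE$ and rate $R_0=\frac12\sum_k\log(1/\rho_k)$. Hence
\begin{equation}\label{eq:linH}
H(\bz)\le R_0+\Delta\le R_0+\eps V .
\end{equation}

Let $q_k=\eps\rho_k$. Write $x_k=y_k+\sqrt{q_k}\,g_k$ and $x'_k=y_k+\sqrt{q_k}\,g'_k$, with independent $y_k\sim\mathcal N(0,1-q_k)$ and $g_k,g_k'\sim\mathcal N(0,1)$. Let $\bz'$ and $\hat\bx'$ be the outputs on input $\bx'$. The estimate $(1-q_k)\hat x_k$ of $y_k$ has MSE $(1-q_k)\rho_k(1+\eps\tau_k)$. The Gaussian rate-distortion bound then gives $I(\by;\bz)\ge R_0-\eps V/2$. With \eqref{eq:linH}, we obtain $I(\bx;\bz|\by)\le3\eps V/2$.

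Put $b_k=\E\{x_k|\by,\bz\}-y_k$ and $s_k=\E\,\mathrm{Var}(\hat x_k|\by)$. As in \eqref{eq:identity},
\[
q_k\tau_k=\E\{x_k(\hat x_k-\hat x_k')\}=\E\big\{b_k(\hat x_k-\E\{\hat x_k|\by\})\big\}\le\sqrt{s_k\,\E b_k^2}.
\]
Applying (F1) to the vector $(g_k)_k$ gives $\sum_k\E b_k^2/q_k\le2I(\bx;\bz|\by)\le3\eps V$. By the Cauchy-Schwarz inequality, $V^2\le3\eps V\sum_ks_k/q_k$. Equivalently, $\sum_ks_k/\rho_k\ge V/3$.

The estimate $(\hat x_k+\hat x'_k)/2$ of $x_k$ has MSE $\rho_k+q_k\tau_k-s_k/2$. The Gaussian rate-distortion bound and $\log(1+y)\le y$ give
\[
H(\bz,\bz')\ge R_0-\frac{\eps V}{2}+\frac14\sum_k\frac{s_k}{\rho_k}.
\]
By \eqref{eq:linH} and $\eps\le1/36$, it follows that
\[
H(\bz'|\bz)\ge\frac{V}{12}-\frac{3\eps V}{2}\ge\frac{\Keff}{24}.
\]
Inequality \eqref{eq:fano} now proves \eqref{eq:linear} for the shaped perturbation. To pass to the perturbation \eqref{eq:pair}, note that
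\[
\Pr\{z_i=z_i'\}=\sum_l\E\big\{\Pr\{z_i=l\,|\,\by\}^2\big\}.
\]
Since $q_k\le\eps$, the vector $\bY$ in \eqref{eq:pair} can be realized as a degraded version of $\by$. By Jensen's inequality, replacing $\by$ by $\bY$ can only lower this probability. This proves \eqref{eq:linear}.

Finally, let $P\le a\Keff$ and suppose that $\Delta\le\eps\Keff$ with $0<\eps\le1/36$. Then $\sum_i\delta_i(\eps)\ge c\Keff$. Also $H(\bz|\bx)\le\Delta\le\eps\Keff$, because $I(\bx;\bz)\ge R_{\boldsymbol\Gamma}(\MSE)$. These bounds on $P$, $\sum_i\delta_i$, and $H(\bz|\bx)$ are all that the lower bounds in Appendices \ref{app:gain} and \ref{app:degree} use. Repeating them with $\Keff$ in place of $n$ gives $\eps\ge cL^{-\alpha_r}$ and $\eps\ge cd^{-2}$, respectively. The case $\Delta>\Keff/36$ is covered by reducing $c$.

\end{document}
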